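\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\V}{\mathcal{V}}

\begin{document}
\title{The Min-Rule for Distributed Hypothesis Testing:\\ A Short Proof of Its Learning Rate via Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider agents on a time-varying directed network who try to identify the true hypothesis from private signals. Mitra, Richards and Sundaram proved that under their min-rule, every agent almost surely rejects each false hypothesis at an exponential rate no smaller than the largest KL-divergence available to any single agent. We give a self-contained proof of this theorem, in full generality, that takes less than a page. The idea is to multiply the beliefs at time $t$ by $\eta^t$, for one constant $\eta$ determined by the sample path. This absorbs the normalization and leaves the inequality of plain min-consensus. The same estimates show that the rate is exact, yield an explicit finite-time bound, and give a short proof of the guarantee against Byzantine agents.
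\end{abstract}

\section{Introduction}
When evidence about an unknown state is scattered over a network, an agent may be unable to rule out a wrong explanation that a distant agent rules out with ease. Can everyone learn as quickly as the best-informed agent, even if the links keep changing? Mitra, Richards and Sundaram \cite{MRS} showed that the answer is yes, provided agents combine beliefs by taking a minimum and renormalizing. This paper gives a short proof of their result.

\textbf{Related Literature}: Earlier learning rules pool neighboring beliefs by arithmetic \cite{jad} or geometric \cite{nedic,lalitha} averaging, and their rates are governed by weighted averages of the agents' KL-divergences. A min-rule was introduced in \cite{ACC} and shown to be consistent on static graphs. The theorem we reprove is the main result of \cite{MRS}, namely its Theorem 1.\footnote{All numbering in \cite{MRS} refers to the arXiv version of July 2019.} Its proof passes through five lemmas and tracks the delay with which each agent hears from the best-informed one. For static graphs, \cite{timetrig} obtains the same rate for a closely related rule by induction on graph distance. Later variants treat quantized communication \cite{quant}, classification \cite{yao}, partial sharing of beliefs \cite{rao}, and adversaries in changing networks \cite{wu}. The same rate also arises in \cite{oukaci} for certain harmonic rules, in a framework that requires a fixed graph and a differentiable aggregator. We know of no earlier proof of the full time-varying theorem that is simpler than the original.

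\textbf{Our Contributions}: These are as follows.

\textbf{1) A Short Proof of the Learning Rate}: We prove the main theorem of \cite{MRS} (Theorem \ref{thm:main} below) by a change of variables that reduces it to min-consensus. The proof, in Appendix \ref{app:main}, quotes only the strong law of large numbers and the positivity of the KL-divergence. Section \ref{sec:discussion} says which ideas are inherited and which steps are eliminated.

\textbf{2) Exact Rate and a Finite-Time Bound}: Theorem \ref{thm:sharp} shows that the rate bound is attained as a limit. It also gives a non-asymptotic guarantee, a question that \cite{MRS} left for future work.

\textbf{3) A Short Proof of Resilience to Adversaries}: We recover the Byzantine guarantee of \cite{MRS} (Theorem \ref{thm:byz} below) by examining the slowest learners.

\section{Model and Problem Formulation}
The model is that of \cite{MRS}.

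\textbf{Network Model:} At time $t\in\mathbb{N}=\{0,1,\ldots\}$, the agents $\V=\{1,\ldots,n\}$ communicate along the edges of a directed graph $\mathcal{G}[t]=(\V,\mathcal{E}[t])$. Agent $i$ hears from its neighbors $\mathcal{N}_i[t]=\{j\neq i:(j,i)\in\mathcal{E}[t]\}$.

\textbf{Observation Model:} A finite set $\Theta$ of hypotheses contains the true state $\ts$. Agent $i$ has a finite signal space $\mathcal{S}_i$, and knows a strictly positive distribution $l_i(\cdot|\theta)$ on it for each $\theta\in\Theta$. At each time $t\geq1$ it observes a signal $s_{i,t}$ with law $l_i(\cdot|\ts)$. The profiles $(s_{1,t},\ldots,s_{n,t})$ are i.i.d.\ over time, with arbitrary dependence across agents. We write
\[
K_i(\theta_p,\theta_q)=\sum_{w\in\mathcal{S}_i}l_i(w|\theta_p)\log\frac{l_i(w|\theta_p)}{l_i(w|\theta_q)}
\]
for the KL-divergence. It is non-negative, and is zero only if $l_i(\cdot|\theta_p)=l_i(\cdot|\theta_q)$.

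\begin{definition}(\textbf{Source agents})
The source agents for distinct $\theta_p,\theta_q\in\Theta$ are the members of $\mathcal{S}(\theta_p,\theta_q)=\{i\in\V:K_i(\theta_p,\theta_q)>0\}$.
\end{definition}

\begin{assumption}(\textbf{Global Identifiability})\label{ass:id}
Every pair of distinct hypotheses has a source agent.
\end{assumption}

\begin{assumption}(\textbf{Joint Strong-Connectivity})\label{ass:conn}
For some integer $T\geq1$ and all $r\in\mathbb{N}$, the edges that occur during the window $[rT,(r+1)T)$ form a strongly-connected graph on $\V$.
\end{assumption}

\section{The Learning Rule}
Agent $i$ holds two probability distributions on $\Theta$: a local belief $\pi_{i,t}$ and an actual belief $\mu_{i,t}$. Their initial values are fixed and strictly positive, but otherwise arbitrary. The \emph{min-rule} \cite[Algorithm 1]{MRS} updates them, for $t\in\mathbb{N}$ and $\theta\in\Theta$, by
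\begin{align}
\pi_{i,t+1}(\theta)&=\frac{l_i(s_{i,t+1}|\theta)\,\pi_{i,t}(\theta)}{\sum_{\theta'\in\Theta}l_i(s_{i,t+1}|\theta')\,\pi_{i,t}(\theta')},\label{eq:bayes}\\
\nu_{i,t+1}(\theta)&=\min\Big\{\pi_{i,t+1}(\theta),\ \min_{j\in\mathcal{N}_i[t]\cup\{i\}}\mu_{j,t}(\theta)\Big\},\label{eq:min}\\
\mu_{i,t+1}(\theta)&=\frac{\nu_{i,t+1}(\theta)}{Z_{i,t+1}},\qquad Z_{i,t+1}=\sum_{\theta'\in\Theta}\nu_{i,t+1}(\theta').\label{eq:norm}
\end{align}
All of these quantities are strictly positive, by induction.

\textbf{Intuition behind the analysis}: Without the division by $Z_{i,t+1}$, an agent that acquired a small belief would keep it and pass it on, and the whole network would soon have it. Normalization breaks this monotonicity. For instance, take two hypotheses and an agent with a uniform local belief and no current neighbors. In one step, an actual belief $a<1/2$ grows to $2a/(1+2a)$. However, on almost every sample path the growth per step is at most a constant factor $1/\eta$. Discounting the beliefs by $\eta^t$ therefore restores monotonicity. A value floods the network within $nT$ steps, so undoing the discount costs only the constant $\eta^{-nT}$, which does not affect an exponential rate.

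\section{Analysis of the Min-Rule}
\subsection{Statement of the Results}
The first result is Theorem 1 of \cite{MRS}. The new proof is in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:id} and \ref{ass:conn}, the min-rule has the following properties for every $i\in\V$.
\begin{itemize}
\item \textbf{(Consistency)}: $\mu_{i,t}(\ts)\to1$ almost surely (a.s.).
\item \textbf{(Rate of Rejection)}: For every $\theta\neq\ts$,
\begin{equation}\label{eq:rate}
\liminf_{t\to\infty}-\frac{\log\mu_{i,t}(\theta)}{t}\geq\max_{v\in\mathcal{S}(\ts,\theta)}K_v(\ts,\theta)\quad\text{a.s.}
\end{equation}
\end{itemize}
\end{theorem}

The estimates in that proof give more. Let $\bar K(\theta)$ be the right side of \eqref{eq:rate}, and put $\gamma=\min_{i}\min\{\pi_{i,0}(\ts),\mu_{i,0}(\ts)\}$. Let $L$ be the largest value of $|\log(l_i(w|\theta_p)/l_i(w|\theta_q))|$ over all agents, signals and pairs of hypotheses. The next result is proven in Appendix \ref{app:sharp}.

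\begin{theorem}\label{thm:sharp}
Under Assumptions \ref{ass:id} and \ref{ass:conn}, the following hold for every $\theta\neq\ts$.
\begin{enumerate}
\item[(i)] \textbf{(Exact Rate)}: For every $i\in\V$, $-\frac1t\log\mu_{i,t}(\theta)\to\bar K(\theta)$ a.s.
\item[(ii)] \textbf{(Finite-Time Bound)}: For each $t\geq1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\max_{i\in\V}\log\mu_{i,t+nT}(\theta)\leq-\bar K(\theta)\,t+L\sqrt{2t\log\frac{2}{\delta}}+(nT+2)\log\frac{2n}{\gamma\delta}.
\]
\end{enumerate}
\end{theorem}

\subsection{Discussion of the Results}\label{sec:discussion}
\textbf{Comments on Theorem \ref{thm:main}}: Three ingredients of the proof are inherited. Applying the strong law to log-likelihood ratios is classical. The observation that normalization cannot lower the belief on the true state, and that this in turn bounds the normalizers from below, comes from \cite{ACC,MRS}. The count by which a minimum reaches one more agent in each window is the standard flooding argument (see, e.g., \cite{KLO}), and it also underlies \cite[Lemma 4]{MRS}.

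What we add is the discounting, with a constant $\eta$ that is valid from time zero. In \cite{MRS}, the normalizers are accounted for along a particular route through the network, so that route has to be found. The proof there defines a recursive system of delay counters and bounds them by a layered induction (Lemma 4). A second induction extracts a time-respecting path, along which the bounds on the normalizers are multiplied (Lemma 5). Three error terms are then shown to vanish beyond a random transient, and source agents are treated separately (Lemma 3).

After discounting, every step has the same cost, so the route is irrelevant and it suffices to watch one sublevel set grow. The counters, the paths, the error terms, the transient and the separate case all disappear. What remains is a single inequality, valid a.s.\ for all $i,v\in\V$, $\theta\in\Theta$ and $t\geq1$:
\begin{equation}\label{eq:key}
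\mu_{i,t+nT}(\theta)\leq\eta^{-(nT+1)}\,\pi_{v,t}(\theta).
\end{equation}
The static-graph argument of \cite{timetrig} also avoids delay counters. However, it keeps the transient, carries $\epsilon$-dependent waiting times through its induction, and relies on each agent having a fixed neighbor closer to the source. Assumption \ref{ass:conn} provides no such neighbor.

\textbf{Comments on Theorem \ref{thm:sharp}}: The concentration bound in \cite[Theorem 2]{MRS} is asymptotic, and is restricted to an unspecified event supplied by Egoroff's theorem. In \eqref{eq:key}, the only random loss is a power of $\eta$, whose lower tail is easy to bound. This is why every constant in part (ii) is explicit.

\section{Learning with Byzantine Agents}
We now fix a static graph with neighbor sets $\mathcal{N}_i$.

\textbf{Adversary Model:} A non-empty set $\mathcal{R}\subseteq\V$ of regular agents follows the prescribed rule. The remaining agents may send arbitrary values, and different ones to different recipients. Each regular agent has at most $f$ neighbors outside $\mathcal{R}$.

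In the resilient rule of \cite[Algorithm 2]{MRS}, an agent with at least $2f+1$ neighbors drops the $f$ largest and $f$ smallest values received for each hypothesis before taking the minimum. Any other agent uses only its local belief. Equivalently, let $y_{i,t}(\theta)$ be the $(f+1)$-th smallest value that $i$ receives for $\theta$ at time $t$ if $|\mathcal{N}_i|\geq2f+1$, and let $y_{i,t}(\theta)=1$ otherwise. Regular agents keep \eqref{eq:bayes} and \eqref{eq:norm}, and replace \eqref{eq:min} by
\[
\nu_{i,t+1}(\theta)=\min\{\pi_{i,t+1}(\theta),\,y_{i,t}(\theta)\}.
\]

\begin{definition}(\textbf{Strong robustness})
The graph is strongly $k$-robust w.r.t.\ $\mathcal{U}\subseteq\V$ if every non-empty $\mathcal{C}\subseteq\V\setminus\mathcal{U}$ contains an agent with at least $k$ neighbors outside $\mathcal{C}$.
\end{definition}

The following is Theorem 5 of \cite{MRS}. The proof in Appendix \ref{app:byz} replaces the original layer-by-layer estimates with one application of the definition.

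\begin{theorem}\label{thm:byz}
Let the graph be strongly $(2f+1)$-robust w.r.t.\ $\mathcal{S}(\theta_p,\theta_q)$ for all distinct $\theta_p,\theta_q$. Then, almost surely and whatever the adversaries send, every $i\in\mathcal{R}$ satisfies $\mu_{i,t}(\ts)\to1$ and
\[
\liminf_{t\to\infty}-\frac{\log\mu_{i,t}(\theta)}{t}\geq\min_{v\in\mathcal{S}(\ts,\theta)\cap\mathcal{R}}K_v(\ts,\theta)\qquad\text{for all }\theta\neq\ts.
\]
\end{theorem}

\section{Conclusion}
Suitably discounted, the beliefs generated by the min-rule obey the min-consensus inequality. Hence every actual belief is at most a constant multiple of every local belief held $nT$ steps earlier, and the learning rate follows from the strong law. We have not tried to optimize the dependence on $nT$ in the finite-time bound.

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
\textbf{Step 1 (The constant $\eta$).} By \eqref{eq:bayes},
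\begin{equation}\label{eq:walk}
\rho_{i,t}(\theta)\triangleq\log\frac{\pi_{i,t}(\theta)}{\pi_{i,t}(\ts)}=\rho_{i,0}(\theta)+\sum_{k=1}^{t}\log\frac{l_i(s_{i,k}|\theta)}{l_i(s_{i,k}|\ts)}.
\end{equation}
The summands are i.i.d.\ with mean $-K_i(\ts,\theta)$. By the strong law, almost surely,
\begin{equation}\label{eq:slln}
\rho_{i,t}(\theta)/t\to-K_i(\ts,\theta)\qquad\text{for all }i\in\V,\ \theta\in\Theta.
\end{equation}
Fix a sample path on which this holds. Each sequence $\rho_{i,t}(\theta)$ tends to $-\infty$ if $K_i(\ts,\theta)>0$, and is constant otherwise. So $1/\pi_{i,t}(\ts)=\sum_{\theta}e^{\rho_{i,t}(\theta)}$ is bounded in $t$, and
\[
\eta\triangleq\inf_{i\in\V,\;t\in\mathbb{N}}\min\{\pi_{i,t}(\ts),\mu_{i,0}(\ts)\}>0.
\]

\textbf{Step 2 (Every normalizer lies in $[\eta,1]$).} Suppose that $\mu_{j,t}(\ts)\geq\eta$ for all $j$, as is true for $t=0$. Then \eqref{eq:min} gives, for every $i$,
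\[
\eta\leq\nu_{i,t+1}(\ts)\leq Z_{i,t+1}\leq\sum_{\theta}\pi_{i,t+1}(\theta)=1.
\]
Hence $\mu_{i,t+1}(\ts)\geq\eta$ by \eqref{eq:norm}, and the display holds for all $t$ by induction.

\textbf{Step 3 (Discount and flood).} Fix $\theta$ and put $x_{i,t}=\eta^{t}\mu_{i,t}(\theta)$. Step 2 gives $x_{i,t+1}\leq\eta^t\nu_{i,t+1}(\theta)$, that is,
\begin{equation}\label{eq:cons}
x_{i,t+1}\leq\min_{j\in\mathcal{N}_i[t]\cup\{i\}}x_{j,t}\qquad\text{and}\qquad x_{i,t+1}\leq\eta^{t}\pi_{i,t+1}(\theta).
\end{equation}
Fix $v\in\V$ and $t\geq1$, and follow the set $\{j:x_{j,\tau}\leq x_{v,t}\}$ as $\tau$ increases from $t$. It initially contains $v$. By \eqref{eq:cons}, it never loses a member, and any agent that hears from a member belongs to it one step later. If it is not all of $\V$ at the start of a window, Assumption \ref{ass:conn} provides an edge leaving it during that window, so it grows. Since $[t,t+nT)$ contains at least $n-1$ full windows, the set equals $\V$ at time $t+nT$. Thus, for every $i$,
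\[
\eta^{t+nT}\mu_{i,t+nT}(\theta)=x_{i,t+nT}\leq x_{v,t}\leq\eta^{t-1}\pi_{v,t}(\theta),
\]
which is \eqref{eq:key}.

Since $\pi_{v,t}(\theta)\leq e^{\rho_{v,t}(\theta)}$, taking logarithms in \eqref{eq:key} and using \eqref{eq:slln} gives
\[
\liminf_{t\to\infty}-\frac{\log\mu_{i,t+nT}(\theta)}{t+nT}\geq\lim_{t\to\infty}\frac{(nT+1)\log\eta-\rho_{v,t}(\theta)}{t+nT}=K_v(\ts,\theta).
\]
Maximizing over $v$ proves \eqref{eq:rate}. By Assumption \ref{ass:id}, the maximum is positive for each $\theta\neq\ts$. So the beliefs on all false hypotheses tend to $0$, and $\mu_{i,t}(\ts)\to1$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:cons} needs no connectivity. If a static graph has a path of length $d$ from $v$ to $i$, it gives $\mu_{i,t+d}(\theta)\leq\eta^{-(d+1)}\pi_{v,t}(\theta)$ for $t\geq1$. So agent $i$ learns at least as fast as every source agent that can reach it, which recovers \cite[Theorem 3]{MRS}.
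\end{remark}

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
Part (ii) uses two classical inequalities. \emph{Ville's inequality} \cite{ville} states that a non-negative martingale $(M_t)$ satisfies $\mathbb{P}(\sup_tM_t\geq a)\leq\mathbb{E}[M_0]/a$ for $a>0$. \emph{Hoeffding's inequality} \cite{hoeffding} states that a sum of $t$ independent variables with values in $[-L,L]$ exceeds its mean by at least $u>0$ with probability at most $e^{-u^2/(2L^2t)}$.

\begin{proof}
(i) Fix a sample path as in Step 1, and let $\epsilon>0$. We have $\pi_{j,t}(\theta)\geq\eta e^{\rho_{j,t}(\theta)}$. So by \eqref{eq:slln} there is a $c>0$ such that, for all $j$ and $t$,
\[
\mu_{j,0}(\theta)\geq c,\qquad\pi_{j,t}(\theta)\geq ce^{-(\bar K(\theta)+\epsilon)t}.
\]
The last bound decreases in $t$, and $Z_{i,t+1}\leq1$. Induction on \eqref{eq:min} and \eqref{eq:norm} therefore gives $\mu_{i,t}(\theta)\geq ce^{-(\bar K(\theta)+\epsilon)t}$ for all $i$ and $t$. As $\epsilon$ is arbitrary, $\limsup_t-\frac1t\log\mu_{i,t}(\theta)\leq\bar K(\theta)$. Together with \eqref{eq:rate}, this proves (i).

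(ii) Each ratio $l_j(s_{j,k}|\theta')/l_j(s_{j,k}|\ts)$ has mean $1$. By \eqref{eq:walk}, the process $1/\pi_{j,t}(\ts)=\sum_{\theta'}e^{\rho_{j,t}(\theta')}$ is thus a non-negative martingale, with initial value at most $1/\gamma$. Put $a=2n/(\gamma\delta)$, and note that $\mu_{j,0}(\ts)\geq\gamma\geq1/a$. Ville's inequality and a union bound over $j$ show that $\eta\geq1/a$ with probability at least $1-\delta/2$.

Choose $v$ with $K_v(\ts,\theta)=\bar K(\theta)$. Since $\rho_{v,0}(\theta)\leq\log(1/\gamma)\leq\log a$, Hoeffding's inequality applied to \eqref{eq:walk} shows that, with probability at least $1-\delta/2$,
\[
\log\pi_{v,t}(\theta)\leq\rho_{v,t}(\theta)\leq\log a-\bar K(\theta)\,t+L\sqrt{2t\log(2/\delta)}.
\]
Substituting both bounds into \eqref{eq:key} proves (ii).
\end{proof}

\section{Proof of Theorem \ref{thm:byz}}\label{app:byz}
\begin{proof}
Local beliefs do not depend on messages, so Step 1 applies with $\mathcal{R}$ in place of $\V$. Fix a sample path and $\eta>0$ accordingly. Among any $f+1$ values received by a regular agent, one comes from a regular neighbor. Hence $y_{i,t}(\theta)\geq\min_{j\in\mathcal{R}}\mu_{j,t}(\theta)$ for all $i\in\mathcal{R}$ and $\theta\in\Theta$; this is also true when $y_{i,t}(\theta)=1$. So regular beliefs stay positive, and the induction in Step 2 applies over $\mathcal{R}$. It gives
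\begin{equation}\label{eq:byzstep}
\mu_{i,t+1}(\theta)\leq\eta^{-1}\min\{\pi_{i,t+1}(\theta),\,y_{i,t}(\theta)\}\qquad(i\in\mathcal{R}).
\end{equation}

Fix $\theta\neq\ts$. For $i\in\mathcal{R}$, let $r_i=\liminf_t-\frac1t\log\mu_{i,t}(\theta)\in[0,\infty]$. Let $r$ be the smallest of these rates, and let $\mathcal{C}=\{i\in\mathcal{R}:r_i=r\}$.

Suppose that $\mathcal{C}$ is disjoint from $\mathcal{S}(\ts,\theta)$. By strong robustness, some $i\in\mathcal{C}$ has $2f+1$ neighbors outside $\mathcal{C}$. These include a set $\mathcal{J}$ of $f+1$ regular agents, so $y_{i,t}(\theta)\leq\max_{j\in\mathcal{J}}\mu_{j,t}(\theta)$ for all $t$. Then \eqref{eq:byzstep} gives $r_i\geq\min_{j\in\mathcal{J}}r_j>r$, a contradiction.

Thus $\mathcal{C}$ contains a regular source agent $v$. By \eqref{eq:byzstep} and \eqref{eq:slln}, $r=r_v\geq K_v(\ts,\theta)>0$. This proves the rate bound for every $\theta\neq\ts$, and consistency follows.
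\end{proof}

\end{document}
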